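# Cellular X Networks with Simplex Coverage: Exact Symmetric Capacity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an X network, each source has an independent message for every destination that hears it. Maleki, Cadambe and Jafar solved the corresponding index coding problem for cells on a line. We solve it for $k$-dimensional arrays in which each destination hears a lattice simplex of sources with $L$ points per edge. The capacity per message is $\binom{L+2k-1}{2k}^{-1}$, both on the infinite array and on every rectangular torus with periods at least $L+2k-1$. It is achieved by a scalar linear code in an exterior power. For periods at least $kL+1$ we also find the sum capacity. In dense uniform deployments, no convex coverage region allows interference alignment to gain more than a factor $\binom{2k}{k}$ asymptotically, and simplices attain this factor. For each $k\ge2$, orthogonal access on our arrays loses a constant fraction of the symmetric capacity, uniformly in $L\geq 2$. The same code construction gives a rate guarantee for arbitrary finite topologies.

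## 1 Introduction

Index coding describes what a cellular network can achieve when its base stations know who hears them, but know nothing else about the channels. Maleki, Cadambe and Jafar [1] used this connection to solve several locally connected networks. The most involved of these is the X network, where every link carries a message of its own. If the cells lie on an infinite line and each destination hears $L$ consecutive sources, the capacity is $\frac{2}{L(L+1)}$ per message. A destination that decoded everything it heard would support only $\frac1{L^2}$. Thus alignment is asymptotically worth a factor of two on the line.

Cellular networks, however, occupy the plane, and the line is an unreliable guide to them. On a line with convex coverage, scheduling non-interfering messages is always optimal [4, 5], so the one-dimensional theory never requires coding. We know of no earlier exact solution for a planar family of X arrays in which the range is arbitrary.

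This paper gives such a solution in every dimension. The coverage region is a simplex, which is an interval on the line and a triangle in the plane. A triangle can be viewed as an idealized antenna sector. The simplex also turns out to be extremal, so solving it determines the largest alignment gain available to any convex coverage region in a dense uniform deployment. That gain is $2$ on the line, $6$ in the plane and $20$ in space. From the plane onward, scheduling cannot achieve the capacity of these arrays.

The optimal code sends each message along the exterior product of two factors. One factor identifies the source and the other selects the destination. A tensor product of these factors would keep all messages apart. The exterior product merges the $\binom{2k}{k}$ ways of splitting $2k$ vectors between the two factors, and the geometry of the array lets us choose the vectors so that this merging harms no destination.

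## 2 X Networks: Problem Formulation

A *topology* is a bipartite graph of sources and destinations. We write $s\sim d$ if destination $d$ hears source $s$.

**Definition 1 (X Network).** There is an independent message $W_{s,d}$ for each pair $s\sim d$. Destination $d$ desires the messages $W_{s,d}$ with $s\sim d$. Its antidotes (side information) are all the messages of the sources that it does not hear.

Codes and achievable rates are as in [1]. An encoder that knows all messages broadcasts over a link of unit capacity, arbitrary non-linear codes are allowed, and the error probability must vanish. The *capacity per message* $C$ is the largest rate achievable by all messages simultaneously. For an infinite network it is the infimum over finite subnetworks.

**Definition 2 (Scalar Linear Scheme).** A scalar linear scheme of length $n$ over a field $\mathbb F$ consists of precoding vectors $\mathbf V_{s,d}\in\mathbb F^n$ and linear functionals $\mathbf U_{s,d}$ on $\mathbb F^n$ such that, for every message $W_{s',d'}$ with $s'\sim d$,
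$$
\mathbf U_{s,d}\mathbf V_{s',d'}=\begin{cases}1,&(s',d')=(s,d),\\0,&\text{otherwise.}\end{cases}\tag{1}
$$

The encoder sends $\sum W_{s,d}\mathbf V_{s,d}$. Destination $d$ subtracts its antidotes and applies $\mathbf U_{s,d}$. Over a finite field this achieves rate $1/n$. For a finite network, a scheme over $\mathbb C$ also yields one over a finite field: its entries generate a finitely generated ring, which we reduce modulo a maximal ideal.

A scheme over $\mathbb C$ also works in the wireless network with the same topology, if the channel gains are constant, non-zero and unknown to the transmitters. This is because (1) removes each interferer separately. Index coding capacity is an outer bound on the degrees of freedom (DoF) of that network [3, Theorem 4.1]. Hence Theorems 1 and 2 below are also DoF characterizations.

**Definition 3 (Orthogonal Scheme).** An orthogonal scheme is a random set of *active* messages such that the destination of an active message never hears the source of another active message. It has rate $R$ if each message is active with probability at least $R$.

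**Definition 4 (Simplex Array).** Let $k\ge1$ and $L\ge2$, and put
$$
B=\{b\in\mathbb Z_{\ge0}^k:\ b_1+\dots+b_k\le L-1\}.
$$
Sources and destinations are both indexed by $\mathbb Z_{K_1}\times\dots\times\mathbb Z_{K_k}$, where $L\le K_i\le\infty$ and $\mathbb Z_\infty=\mathbb Z$. Destination $d$ hears the sources $d+B$.

For $k=1$ this is the X network of [1]. Throughout, $e_i$ denotes a standard unit vector.

## 3 Alignment in the Plane: An Example

Take the infinite array with $k=2$ and $L=2$. Destination $d$ hears the sources $d$, $d+e_1$ and $d+e_2$, like a user at a corner where three hexagonal cells meet. Nine messages reach it, of which it desires three. For rate $1/5$, the six interferers must align in two dimensions.

Choose distinct non-zero $z_1,z_2\in\mathbb F$. The polynomials $P=1-z_1t$ and $Q=1-z_2t$ are invertible in the five-dimensional space $\mathbb F[t]/(t^5)$. For $b\in\{0,e_1,e_2\}$, send the message from $s$ to $s-b$ along
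$$
P^{-s_1-b_1}Q^{-s_2-b_2}.
$$
After destination $d$ multiplies by $P^{d_1+2}Q^{d_2+2}$, it sees
$$
\text{desired: } P^2Q^2,\ Q^2,\ P^2,\qquad \text{interference: } PQ^2,\ P^2Q,\ PQ\ \text{ (each twice).}
$$
The interference spans only $\{PQ,\ tPQ\}$. The coefficient of $t^4$ and the values at $t=1/z_1$ and $t=1/z_2$ isolate the three desired symbols.

In the terminology of [1], this solution uses both one-to-one alignment and subspace alignment. For larger $L$, the same idea serves only the messages at the corners of the coverage region (Section 6). To serve all messages we will use exterior powers.

## 4 Background and Results

### 4.1 Capacity of Simplex Arrays

The infinite line was solved in [1], which asked whether a finite ring has the same capacity. The ring was later studied as a delivery problem in multi-access coded caching [6, 7]. Wan, Wei, Cheng and Caire [8] recently found the optimal delivery for the cyclically separated placement, using determinant-based interference alignment. When each subfile is stored in a single cache, their problem is the ring X network. Theirs is the closest earlier work, and we claim no novelty for the case $k=1$ of Theorem 1.

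In the plane, Jafar [2] solved square and hexagonal arrays in which each destination hears two sources. Our main result allows any range and any dimension.

**Theorem 1.** *If every period satisfies $K_i\ge L+2k-1$, with $K_i=\infty$ allowed, then the capacity of the simplex array is*
$$
C=\binom{L+2k-1}{2k}^{-1}
$$
*per message. It is achieved by a scalar linear scheme over $\mathbb C$, and over a suitable finite field of any characteristic. If all periods are infinite, any field with more than $k$ elements suffices.*

In the plane, $L=2,3,4$ give $C=\frac15,\frac1{15},\frac1{35}$. Decoding all interference gives $\frac19,\frac1{36},\frac1{100}$.

The proof is in Section 5. The outer bound is the acyclic bound of [9], applied as in [1], so the substance of the theorem is achievability. Turning a degenerate position of two subspaces into a vanishing determinant is the idea behind Lovász's exterior algebra proof of the two families theorem [10]. For $k=1$, our code is also reminiscent of product-matrix regenerating codes [11].

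For $k\ge2$ and $L\ge3$, equal rates do not maximize the total throughput. The next theorem, proved in Section 6, gives the maximum.

**Theorem 2.** *If every period is finite and satisfies $K_i\ge kL+1$, then the sum capacity of the simplex array is $\frac{k+1}{kL+1}$ per source. It is achieved by a scalar linear scheme, over $\mathbb C$ or a suitable finite field, for a subset of the messages.*

### 4.2 The Largest Gain Available to Convex Coverage

We now drop the lattice. Let $\Omega\subset\mathbb R^k$ be a convex body with $0$ in its interior, and let $\mathcal Q$ be a convex body containing $\Omega$ and $-\Omega$.

A *dense uniform deployment* is a sequence of finite sets of sources and of destinations in $\mathcal Q$, with densities $\lambda_j,\mu_j\to\infty$. We require that the two counting measures, divided by $\lambda_j$ and $\mu_j$ respectively, converge weakly to Lebesgue measure on $\mathcal Q$. Fine lattices qualify, and so do independent uniform points, almost surely.

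Let $s\sim d$ if $s-d\in\Omega$, and let $C_j$ be the capacity per message of the $j$-th network. About $\lambda_j\mu_j\operatorname{vol}(\Omega)^2$ messages reach a destination far from the boundary. We therefore define the *alignment gain* as
$$
G_j=\lambda_j\mu_j\operatorname{vol}(\Omega)^2\,C_j .
$$

**Theorem 3.** *For every such $\Omega$ and every dense uniform deployment, $\limsup_j G_j\le\binom{2k}{k}$. If $\Omega$ is a simplex, then $G_j\to\binom{2k}{k}$.*

The proof is in Section 7. The constant, and the integral that produces it, are those of the Rogers–Shephard inequality for difference bodies [12]. We do not claim that simplices are the only regions attaining it here.

### 4.3 Insufficiency of Orthogonal Access

The optimal scheme for the infinite line can be taken to be orthogonal [1]. Maleki and Jafar [4] proved the optimality of orthogonal access for one-dimensional convex networks. Yi, Sun, Jafar and Gesbert [5] showed that it achieves the entire DoF region of an X network exactly when the topology is chordal bipartite. Their theorem does not say whether a given non-chordal network loses anything at equal rates, or whether the loss persists as the range grows. For simplex arrays, both happen.

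**Theorem 4.** *For each $k\ge2$ there is a constant $\gamma_k<1$ with the following property. For every $L\ge2$, every orthogonal scheme on an array covered by Theorem 1 has rate at most $\gamma_kC$.*

The proof, in Section 8, uses compactness and gives no numerical value for $\gamma_k$.

### 4.4 Arbitrary Topologies

The simplest case of our code needs no geometry.

**Theorem 5.** *Consider a finite topology with at least one link. Let $N$ be the largest value of $p+q$, with $p,q\ge1$, such that some $p$ sources are all heard by the same $q$ destinations. Then a scalar linear scheme achieves rate $\binom N2^{-1}$ per message.*

The line has $N=L+1$, so this bound is the best possible in terms of $N$.

As an application, let each destination $d\in\mathbb Z^k$ hear $d+A$, where $A\subset\mathbb Z^k$ is any set of $L$ points. Finite non-empty sets in $\mathbb Z^k$ satisfy $|S-T|\ge|S|+|T|-1$. Hence every finite subnetwork has $N\le L+1$, and $C\ge\frac2{L(L+1)}$. The interval studied in [1] is therefore a worst case among all coverage patterns of its size. Theorem 5 is proved in Section 9.

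## 5 Proof of Theorem 1: Capacity per Message

### 5.1 Achievability

Let $E$ be an $N$-dimensional vector space over $\mathbb F$ with a non-degenerate symmetric bilinear form. The exterior power $\bigwedge^rE$ has dimension $\binom Nr$ and carries the non-degenerate form
$$
\langle y_1\wedge\dots\wedge y_r,\ x_1\wedge\dots\wedge x_r\rangle=\det\big(\langle y_i,x_j\rangle\big).
$$
The following lemma applies to any topology with finite degrees.

**Lemma 1.** *Suppose that the sources and destinations are assigned products of vectors of $E$,*
$$
\sigma_s=x_{s,1}\wedge\dots\wedge x_{s,k},\qquad \delta_d=y_{d,1}\wedge\dots\wedge y_{d,k},
$$
*with the following properties.*

- ***Property 1:*** *If $s\sim d$, then $\langle y_{d,i},x_{s,j}\rangle=0$ for all $i,j$.*
- ***Property 2:*** *For each $d$, the $\sigma_s$ with $s\sim d$ are linearly independent. For each $s$, the $\delta_d$ with $s\sim d$ are linearly independent.*

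*Then there is a scalar linear scheme of length $\binom N{2k}$.*

*Proof.* By Property 2 and non-degeneracy, for each $s\sim d$ there are $\alpha_{s,d},\beta_{s,d}\in\bigwedge^kE$ such that
$$
\langle\delta_{d'},\alpha_{s,d}\rangle=\mathbf 1\{d'=d\}\ \text{ whenever } s\sim d',\qquad
\langle\beta_{s,d},\sigma_{s'}\rangle=\mathbf 1\{s'=s\}\ \text{ whenever } s'\sim d .
$$
In the signal space $\bigwedge^{2k}E$, define
$$
\mathbf V_{s,d}=\sigma_s\wedge\alpha_{s,d},\qquad \mathbf U_{s,d}=\langle\beta_{s,d}\wedge\delta_d,\ \cdot\ \rangle .
$$

We claim that whenever $s'\sim d$,
$$
\langle\beta\wedge\delta_d,\ \sigma_{s'}\wedge\alpha\rangle=\langle\beta,\sigma_{s'}\rangle\,\langle\delta_d,\alpha\rangle
\qquad\text{for all }\alpha,\beta\in\textstyle\bigwedge^kE.\tag{2}
$$
By bilinearity, we may assume that $\alpha$ and $\beta$ are products of $k$ vectors. The left side is then a $2k\times2k$ determinant. Its lower left $k\times k$ block is $(\langle y_{d,i},x_{s',j}\rangle)$, which is zero by Property 1. The determinants of the two diagonal blocks give the right side.

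By (2), for $s'\sim d$ we have
$$
\mathbf U_{s,d}\mathbf V_{s',d'}=\mathbf 1\{s'=s\}\,\mathbf 1\{d'=d\},
$$
which is (1). ∎

It remains to realize Properties 1 and 2 on the array. Set
$$
N=L+2k-1,\qquad E=\mathbb F[t]/(t^N),\qquad \langle f,g\rangle=\text{the coefficient of }t^{N-1}\text{ in }fg .
$$
This form is non-degenerate, since the bases $(t^i)$ and $(t^{N-1-i})$ are dual.

**Choice of constants.** We choose non-zero $z_{i,j}\in\mathbb F$, for $1\le i\le k$ and $j\in\mathbb Z$, such that
$$
z_{i,j}\ne z_{i',j'}\quad\text{whenever } i\ne i'.\tag{3}
$$
They are built from non-zero elements $a_1,\dots,a_k$. If $K_i=\infty$, put $z_{i,j}=a_i$. Otherwise, let $z_{i,j}$ have period $K_i$ in $j$ and run through the roots of $z^{K_i}-a_i^{K_i}$, with multiplicity.

In an algebraically closed field, we can choose the $a_i$ one at a time, since (3) excludes only finitely many values at each step. In positive characteristic we work in the algebraic closure of the prime field, so all the constants lie in a finite subfield. If all periods are infinite, any $k$ distinct non-zero elements will do.

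**Choice of vectors.** Define invertible elements of $E$ by
$$
\pi_i(0)=1,\qquad \pi_i(j+1)=(1-z_{i,j}t)\,\pi_i(j)\quad(j\in\mathbb Z),\qquad \chi_s=\prod_{i=1}^k\pi_i(s_i).\tag{4}
$$
If $K_i$ is finite, the product of $1-z_{i,j}t$ over one period is $1-a_i^{K_i}t^{K_i}$. This equals $1$ in $E$ because $K_i\ge N$. Thus $\chi_s$ is well defined on the array. Put
$$
x_{s,j}=\chi_s\,t^{j-1},\qquad y_{d,j}=\chi_d^{-1}\,t^{j-1},\qquad 1\le j\le k .
$$

If $s=d+b$ with $b\in B$, then
$$
\chi_s\chi_d^{-1}=\prod_{i=1}^k\prod_{j=0}^{b_i-1}(1-z_{i,d_i+j}\,t)=\prod_{i=1}^k\prod_{j=0}^{b_i-1}(1-z_{i,s_i-1-j}\,t).\tag{5}
$$
This polynomial has degree at most $L-1$. Hence $y_{d,i}x_{s,j}$ has degree at most $L-1+2(k-1)=N-2$, which proves Property 1.

For Property 2, write $\omega(g)=g\wedge tg\wedge\dots\wedge t^{k-1}g$. The next lemma reduces to a basis of products of linear forms, of a kind known in spline theory [13].

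**Lemma 2.** *Let $w_{i,j}$, for $1\le i\le k$ and $j\ge0$, be non-zero elements of $\mathbb F$ with $w_{i,j}\neq w_{i',j'}$ whenever $i\neq i'$. Put*
$$
g_b=\prod_{i=1}^k\prod_{j=0}^{b_i-1}(1-w_{i,j}t).
$$
*Then the elements $\omega(g_b)$, $b\in B$, are linearly independent.*

*Proof.* Represent the elements of $E$ by polynomials of degree less than $N$. Consider the linear map
$$
f_1\wedge\dots\wedge f_k\longmapsto\det\big(f_j(t_u)\big)_{j,u}\in\mathbb F[t_1,\dots,t_k].
$$
Since $\deg(t^{k-1}g_b)<N$, this map sends $\omega(g_b)$ to the Vandermonde determinant times
$$
\Phi_b=\prod_{u=1}^kg_b(t_u)=\prod_{i=1}^k\prod_{j=0}^{b_i-1}\ell(w_{i,j}),
\qquad\text{where}\quad
\ell(w)=\prod_{u=1}^k(1-wt_u)=1+\sum_{r=1}^k(-w)^r\xi_r .
$$
Here $\xi_1,\dots,\xi_k$ are the elementary symmetric polynomials, which are algebraically independent. It suffices to show that the $\Phi_b$ are linearly independent.

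We show by induction on $r$ that the $\Phi_b$ with $b_1+\dots+b_k\le r$ span all polynomials of degree at most $r$ in $\xi_1,\dots,\xi_k$. The case $r=0$ is clear.

For any $b$, the elements $0,w_{1,b_1},\dots,w_{k,b_k}$ are distinct. By the Vandermonde determinant, $1,\ell(w_{1,b_1}),\dots,\ell(w_{k,b_k})$ therefore form a basis of the affine functions of $\xi$. It follows that the product of $\Phi_b$ with any affine function is a linear combination of $\Phi_b,\Phi_{b+e_1},\dots,\Phi_{b+e_k}$. This gives the induction step.

For $r=L-1$, the $|B|$ polynomials $\Phi_b$ span a space of dimension $|B|$. Hence they are independent. ∎

Multiplication by an invertible element of $E$ induces an automorphism of $\bigwedge^kE$.

Fix $d$. By the first product in (5), the automorphism induced by $\chi_d^{-1}$ takes the $\sigma_{d+b}$ to the family of Lemma 2 with $w_{i,j}=z_{i,d_i+j}$.

Next fix $s$. By the second product in (5), the automorphism induced by $\chi_s$ takes the $\delta_{s-b}$ to the family of Lemma 2 with $w_{i,j}=z_{i,s_i-1-j}$.

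This proves Property 2. Lemma 1 now gives a scheme of length $\binom{L+2k-1}{2k}$.

### 5.2 Outer Bound

Call a set of messages a *chain* if it can be ordered so that the destination of each message hears the sources of all earlier messages.

**Lemma 3 (Acyclic Bound [9]).** *The rates of the messages in a chain sum to at most $1$.*

*Proof.* Reveal all messages outside the chain to an observer of the broadcast. The observer then has every antidote of the last destination, so it can decode the last message. It now has every antidote of the preceding destination, and it continues backwards through the chain. Thus the whole chain is decoded from a link of unit capacity, and Fano's inequality gives the bound. ∎

To describe the chains of the array, we add a coordinate that displays the symmetry of the simplex. Label the message $W_{s,s-b}$ by $(s,b)$, and put
$$
s_0=-(s_1+\dots+s_k),\qquad b_0=L-1-(b_1+\dots+b_k).
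$$
Sources are now the integer points of $H=\{x\in\mathbb R^{k+1}:\sum_ix_i=0\}$, taken modulo the periods. The *offset* $b$ ranges over the non-negative integer vectors with sum $L-1$. The destination of $(s,b)$ hears the sources $u$ satisfying $u_i\ge s_i-b_i$ for $0\le i\le k$.

For an integer point $x\in H$ and $r\in\{0,\dots,k\}$, let
$$
\Gamma(x,r)=\{(s,b):\ 0\le s_i-x_i\le b_i\ \text{ for all } i\ne r\}.\tag{6}
$$
Order this set by decreasing $s_r$. If $u$ is the source of a message that precedes $(s,b)$, then $u_r\ge s_r$, and $u_i\ge x_i\ge s_i-b_i$ for $i\ne r$. So $\Gamma(x,r)$ is a chain. Its sources lie in one translate of $B$, so its messages remain distinct modulo periods $K_i\ge L$.

A member of $\Gamma(x,r)$ is specified by $b_r$ together with the numbers $s_i-x_i$ and $b_i-(s_i-x_i)$ for $i\ne r$. These are $2k+1$ arbitrary non-negative integers with sum $L-1$. Hence
$$
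|\Gamma(x,r)|=\binom{L+2k-1}{2k},\tag{7}
$$
and Lemma 3 completes the proof of Theorem 1. ∎

## 6 Proof of Theorem 2: Sum Capacity

### 6.1 Achievability

We return to the coordinates of Definition 4. Define $\chi_s$ by (4), now in $\mathbb F[t]/(t^{kL+1})$. It is well defined on the array because $K_i\ge kL+1$.

Each source $s$ sends $k+1$ messages. The message $W_{s,s}$ goes along $\chi_s^{-1}$. For $1\le i\le k$, the message $W_{s,\,s-(L-1)e_i}$ goes along $\chi_{s+e_i}^{-1}$.

Destination $d$ hears only vectors $\chi_{d+h}^{-1}$ with $h\ge0$ and $h_1+\dots+h_k\le L$. Each of the values $h=0,Le_1,\dots,Le_k$ arises from exactly one message that it hears, and these are its $k+1$ desired messages. Multiplication by $\chi_{d+(L,\dots,L)}$ turns $\chi_{d+h}^{-1}$ into the polynomial
$$
p_h=\prod_{i=1}^k\prod_{j=h_i}^{L-1}(1-z_{i,d_i+j}\,t).
$$
The coefficient of $t^{kL}$ in $p_h$ is non-zero exactly when $h=0$. By (3), the value of $p_h$ at $t=1/z_{i,d_i+L-1}$ is non-zero exactly when $h=Le_i$. These $k+1$ functionals recover the desired symbols. Each source thus delivers $k+1$ symbols in $kL+1$ channel uses.

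### 6.2 Outer Bound

Let $K=K_1\cdots K_k$ be the number of sources, and add the inequalities of Lemma 3 over all $(k+1)K$ chains (6). The number of these chains that contain the message $(s,b)$ is
$$
\sum_{r=0}^k\prod_{i\ne r}(1+b_i)\ \ge\ \sum_{r=0}^k\Big(1+\sum_{i\ne r}b_i\Big)=kL+1 .
$$
Hence the sum of all rates is at most $(k+1)K/(kL+1)$. ∎

## 7 Proof of Theorem 3: Convex Coverage

### 7.1 Achievability

Let $\Omega$ be a simplex. An invertible linear map of $\mathbb R^k$ does not change $G_j$. After applying such a map and translating all destinations, we may assume that $s\sim d$ exactly when $s-d$ lies in the standard simplex $\{x\ge0:\sum_ix_i\le1\}$. This simplex has volume $1/k!$.

Fix an integer $r\geq 2$, and replace each position $x$ by $\lfloor rx\rfloor$, rounding each coordinate. If $s\sim d$, then $\lfloor rs\rfloor-\lfloor rd\rfloor$ is non-negative and its coordinates sum to at most $r+k-1$. So links are mapped to links of the infinite simplex array with $L=r+k$.

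As $j\to\infty$, at most $(1+o(1))\lambda_jr^{-k}$ sources round to the same point. Partition the sources into that many classes, so that rounding is injective on each class. Partition the destinations in the same way into $(1+o(1))\mu_jr^{-k}$ classes.

A class of sources and a class of destinations form a subgraph of the array. Deleting links only removes messages and adds antidotes, so the scheme of Theorem 1 serves this subgraph. Serving the pairs of classes one after another gives
$$
\frac1{C_j}\le(1+o(1))\,\lambda_j\mu_j\,r^{-2k}\binom{r+3k-1}{2k}.
$$
Letting $j\to\infty$ and then $r\to\infty$, we obtain $\liminf_jG_j\ge(2k)!/(k!)^2$.

### 7.2 Outer Bound

Let $\|x\|=\min\{\tau\ge0:x\in\tau\Omega\}$. This function is subadditive. Consider all source–destination pairs with $\|s\|+\|-d\|\le1$, ordered by increasing $\|s\|$. If $\|s'\|\le\|s\|$, then
$$
\|s'-d\|\le\|s'\|+\|-d\|\le1 .
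$$
So these pairs are messages, and they form a chain.

The region of $\mathbb R^{2k}$ that defines them is convex and lies in $\mathcal Q\times\mathcal Q$. Its volume is
$$
\operatorname{vol}(\Omega)^2\int_0^1k\tau^{k-1}(1-\tau)^k\,d\tau=\operatorname{vol}(\Omega)^2\binom{2k}k^{-1}.
$$
By weak convergence, the size of the chain is $(1+o(1))\lambda_j\mu_j$ times this volume. Lemma 3 gives $\limsup_jG_j\le\binom{2k}k$. ∎

## 8 Proof of Theorem 4: Insufficiency of Orthogonal Access

An orthogonal scheme that achieved capacity would have an active message in every chain (6). We first show that such a schedule can serve a destination only from the exact center of its coverage region. A compactness argument then makes the loss uniform in $L$.

### 8.1 Rigidity of Lossless Schedules

We use the coordinates of Section 5.2. Let $\Pi\subset H$ have finitely many points in each bounded set. Let each $s\in\Pi$ carry a *mark* $m(s)\in(0,\infty)^{k+1}$, and define its *window* as
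$$
\mathcal O(s)=\{u\in H:\ u_i>s_i-m_i(s)\ \text{ for all } i\}.
$$
Call $\Pi$ *exclusive* if $\mathcal O(s)\cap\Pi=\{s\}$ for every $s\in\Pi$. Say that $s$ *covers* $(x,r)$ if
$$
0\le s_i-x_i<m_i(s)\quad\text{for all } i\ne r .
$$

In an exclusive set, at most one point covers $(x,r)$. Indeed, if $s$ and $s'$ both cover it and $s'_r\ge s_r$, then $s'\in\mathcal O(s)$.

The active messages $(s,b)$ of an orthogonal scheme form an exclusive set with marks $m_i=b_i+1$. For integer $x$, such a point covers $(x,r)$ exactly when its message belongs to $\Gamma(x,r)$.

**Lemma 4.** *Let $k\ge2$, and let $\Pi$ be exclusive. Assume one of the following.*

1. *All points and marks are integral, and $(x,r)$ is covered for every integer point $x\in H$ and every $r$.*
2. *For every $r$, the pair $(x,r)$ is covered for almost every $x\in H$.*

*Then $m_0(s)=m_1(s)=\dots=m_k(s)$ for every $s\in\Pi$.*

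*Proof.* For $s\in\Pi$ and $q\in\{0,\dots,k\}$, let
$$
T_q(s)=\{u\in H:\ u_q\ge s_q-m_q(s),\ \ u_i\ge s_i\text{ for } i\ne q\}.
$$
This is the simplex whose vertices are $s$ and the points $s+m_q(s)(e_r-e_q)$, $r\ne q$.

*Step 1: For each $r\ne q$, there is $s'\in\Pi\cap T_q(s)$ with $s'_r>s_r$.*

Put $x=s+m_q(s)(e_r-e_q)$. Under either assumption, there is a sequence of points $x'\to x$ such that $(x',r)$ is covered and $x'_i\le x_i$ for all $i\ne r$. Let $s'$ cover $(x',r)$.

We have $s'\ne s$, because $s_q-x'_q\ge m_q(s)$. For $i\ne r$ we have $s_i\ge x'_i>s'_i-m_i(s')$. Since $s\notin\mathcal O(s')$, it follows that $s'_r>s_r$.

Also $s'_i\ge x'_i$ for $i\neq r$, so the points $s'$ stay in a bounded set. One of them therefore occurs infinitely often along the sequence, and that point lies in $T_q(s)$.

*Step 2: The points of $\Pi$ in $T_q(s)$ are exactly the vertices of $T_q(s)$.*

Let $s'\ne s$ be a point of $\Pi\cap T_q(s)$. Since $s'\notin\mathcal O(s)$, we have $s'_q=s_q-m_q(s)$. Since $s\notin\mathcal O(s')$, some index $r$ satisfies $s_r\le s'_r-m_r(s')$, and necessarily $r\ne q$.

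By Step 1, there is $s''\in\Pi\cap T_r(s')$ with $s''_q>s'_q$. This point satisfies
$$
s''_q>s_q-m_q(s),\qquad s''_r\ge s_r,\qquad s''_i\ge s'_i\ge s_i\quad(i\ne q,r).
$$
Thus $s''\in\mathcal O(s)$, so $s''=s$. This forces $s'_i=s_i$ for $i\ne q,r$, which means that $s'$ is a vertex. Step 1 then shows that every vertex occurs.

*Step 3: The coordinates of each mark are equal.*

Suppose not. After permuting coordinates, some $s\in\Pi$ has $a=m_1(s)<m_0(s)=c$. Since $k\ge2$, Step 2 shows that $\Pi$ contains
$$
u=s+c(e_2-e_0),\qquad v=s+a(e_2-e_1).
$$
Let $c'=m_0(v)$.

If $c'<c$, then Step 2 applied to $v$ shows that $\Pi$ contains
$$
v+c'(e_1-e_0)=s-c'e_0+(c'-a)e_1+ae_2 .
$$
This point differs from $s$ and lies in $\mathcal O(s)$, a contradiction.

If $c'\ge c$, then $u=v-ce_0+ae_1+(c-a)e_2$ lies in $T_0(v)$ but is not one of its vertices. This contradicts Step 2. ∎

### 8.2 A Uniform Gap

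An orthogonal scheme on an array with finite periods repeats periodically to give one on the infinite array. So it suffices to consider the infinite array. Write $n_L=\binom{L+2k-1}{2k}$.

Suppose that Theorem 4 fails. Then there is a sequence of values of $L$, with orthogonal schemes of rates $R$, such that $Rn_L\to1$. By deleting active messages at random, we may assume that each message is active with probability exactly $R$. After passing to a subsequence, either $L$ is constant or $L\to\infty$.

**Case 1: $L$ is constant.** The admissible sets of active messages form a compact space in the product topology. A weak limit of the schemes therefore has rate exactly $1/n_L$.

Each chain (6) contains at most one active message. By (7), the expected number is one. So almost surely every one of these countably many chains contains an active message.

By Lemma 4, all coordinates of every active offset are then equal. But a message with offset $(L-1,0,\dots,0)$ is active with positive probability, a contradiction.

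**Case 2: $L\to\infty$.** Divide all positions and marks by $L+k$. Each scheme becomes a point process on $H\times\Sigma$, where $\Sigma$ is the set of positive vectors with sum $1$. Since $RL^{2k}\to(2k)!$, the mean measures converge vaguely to
$$
\nu=(2k)!\ ds_1\cdots ds_k\ dm_1\cdots dm_k .
$$

By exclusivity, points whose marks have all coordinates at least $\eta$ are $\eta$-separated in the maximum norm. Hence the number of points in any compact subset of $H\times\Sigma$ has a deterministic bound, independent of $L$. A subsequence of the processes therefore converges in distribution in the vague topology, and the limit $\Pi$ has mean measure $\nu$.

Windows are open, so a violation of exclusivity in the limit would already occur before the limit. The same applies to two limit points at one position. Thus $\Pi$ is almost surely exclusive. It also has finitely many points in each bounded subset $A$ of $H$, because $\nu(A\times\Sigma)<\infty$.

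For any $(x,r)$, the expected number of points of $\Pi$ that cover it is
$$
(2k)!\int_\Sigma\ \prod_{i\ne r}m_i\ dm=1,
$$
by the Dirichlet integral. At most one point covers $(x,r)$, so it is covered almost surely. By Fubini's theorem, the second assumption of Lemma 4 holds almost surely.

Every mark is therefore the center of $\Sigma$. This is impossible, since $\nu$ is a positive multiple of Lebesgue measure. ∎

## 9 Proof of Theorem 5: Arbitrary Topologies

We use the following theorem of Lovász, Saks and Schrijver [14], stated here for the complement of the graph in their formulation.

> *Suppose that a finite graph contains no complete bipartite subgraph $K_{p,q}$ with $p,q\ge1$ and $p+q>N$. Then its vertices can be assigned vectors in $\mathbb R^N$ so that adjacent vertices receive orthogonal vectors, and the vectors of any $N$ or fewer vertices are linearly independent.*

Apply this to the topology, and use the resulting vectors as $\sigma_s$ and $\delta_d$ in Lemma 1 with $k=1$. Property 1 is the orthogonality. Property 2 holds because every vertex has at most $N-1$ neighbors. We obtain a real scalar linear scheme of length $\binom N2$, and hence one over a finite field, as explained in Section 2. ∎

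## 10 Conclusion

The capacity $\binom{L+1}{2}^{-1}$ found in [1] is the first member of the family $\binom{L+2k-1}{2k}^{-1}$. The same acyclic outer bound is tight in every dimension. On the infinite line it can be met by scheduling, while in every higher dimension it requires coding.

Several questions remain open. The main one is whether other convex regions, such as the disc or the square, also attain the gain $\binom{2k}k$. For these we have proved only the outer bound. We also do not know the capacity of tori with periods below $L+2k-1$ when $k\geq 2$, or the best value of $\gamma_k$ in Theorem 4.
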